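# A Polynomial Barrier-Penalty Parameter Suffices for Randomly Perturbed Nonconvex Programs with Equality and Inequality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modified barrier-augmented Lagrangian (MBAL) method converges linearly if the solution is nondegenerate and the barrier-penalty parameter is large enough. We show that, after a small random perturbation, nondegeneracy need not be assumed and a parameter of polynomial size is enough. We consider any $C^2$ program whose inequalities confine it to a bounded region and which has no more equalities than variables. All linear and constant coefficients receive independent uniform noise. Let $N$ bound the dimensions, the size of the region, the data and their derivatives, and the reciprocal of the noise level. With probability at least $1-1/N$, either the perturbed problem is infeasible by a margin $N^{-O(1)}$, or it has a unique global solution at which linear independence, strict complementarity and second-order sufficiency hold with margins $N^{-O(1)}$. No convexity or constraint qualification is assumed. Suppose that the problem is feasible and that its Hessians are also $N$-Lipschitz. Then a fixed parameter $N^{O(1)}$ closes the duality gap, and the MBAL method with exact global minimization of its subproblems converges linearly.

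## 1. Introduction

Goldfarb, Polyak, Scheinberg and Yuzefovich [8] introduced the MBAL method. It applies Polyak's modified barrier [12] to the inequalities of a nonlinear program and the augmented Lagrangian of Hestenes [11] and Powell [13] to its equalities. Under the standard second-order conditions, they showed that the multiplier error shrinks by a factor $C/k$ per iteration once the parameter $k$ exceeds a threshold $k_0$. They also showed that the associated dual problem has no gap, in the spirit of Rockafellar [14].

The purpose of keeping $k$ fixed is to avoid ill-conditioning, so the value of these results depends on the size of $k_0$. This threshold reflects the behavior of the problem far from the solution, and it cannot be bounded in terms of the size of the data. We ask how large it is for a typical problem, in the sense of the smoothed analysis of Spielman and Teng [16].

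Spingarn and Rockafellar [17] proved that the second-order conditions hold for almost every perturbation of a sufficiently smooth problem; see [6] for the semialgebraic theory. These results give no margins. Counting degenerate points does not give polynomial ones either: Bolte, Hochart and Pauwels [3] show that quadratic constraints can have exponentially many singular perturbations. Polynomial smoothed bounds are known for special classes, including linear programs [7], linear programs in binary variables [1] and low-rank formulations of semidefinite programs [4]. For mixed-integer convex quadratic programs, Gu, Ahmed and Dey [10] obtain an exact penalty parameter of polynomial bit length, which allows exponential magnitude. We know of no published polynomial bound for general nonconvex programs.

Our main contribution is such a bound, valid with as many nonlinear equalities as variables. The equalities are the principal difficulty. The optimal value is monotone in the right-hand side of an inequality, but not in that of an equality. Moreover, a system of $n$ equations in $n$ unknowns can have exponentially many solutions and near-solutions, and one near-solution with a low objective value is enough to make $k_0$ huge.

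Section 2 describes the perturbation model, Section 3 recalls the method, and Section 4 states the results. Section 5, which treats the equalities, is the core of the paper. Sections 6 and 7 complete the proofs, and Section 8 concerns duality. Standard tools are collected in an appendix.

## 2. Problem statement and basic assumptions

Consider the problem

$$
\text{minimize } f_0(x)\quad\text{s.t.}\quad f_i(x)\ge0,\ i=1,\dots,p,\qquad g_j(x)=0,\ j=1,\dots,q, \tag{1}
$$

where $x\in\mathbf R^n$. Write $h=(f,g)$ for the vector of all constraints and $w=(u,v)$ for the multipliers. The Lagrangian and the constraint violation are

$$
L(x,w)=f_0(x)-w^Th(x),\qquad \nu(x)=\sum_{i=1}^p\max\{0,-f_i(x)\}+\sum_{j=1}^q|g_j(x)|.
$$

We write $|\cdot|$ for the Euclidean and spectral norms. The singular values of a matrix are $\sigma_1\ge\sigma_2\ge\cdots$, and $\sigma_0=\infty$.

The data are obtained from arbitrary $C^2$ functions $\bar f_0$ and $\bar h=(\bar f,\bar g)$ by

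$$
f_0(x)=\bar f_0(x)+c^Tx,\qquad h(x)=\bar h(x)+Ax+b .
$$

The entries of $\theta=(c,A,b)$ are independent and uniform on $[-\delta,\delta]$. One number $N\ge10$ measures the size of the problem.

- **A1.** $n,p\le N$, $\ 0\le q\le n$ and $1/N\le\delta\le1$.
- **A2.** There is a ball $X=\{|x|\le R\}$, $1\le R\le N$, such that the following holds for every $\theta$. The set $\{x: f_i(x)\ge-1/N,\ i=1,\dots,p\}$ lies in $\{|x|\le R-1\}$. The values, gradients and Hessians of $f_0$ and of each $h_i$ have norm at most $N$ on $X$.

For the results on the MBAL function we also need:

- **A3.** These Hessians are $N$-Lipschitz on $X$.

If $q>n$, the problem is almost surely infeasible, which explains the restriction in A1.

We call a feasible point $x^*$ **$\eta$-regular** if it has a Karush–Kuhn–Tucker multiplier $w^*$ with $|w^*|\le1/\eta$ and the following conditions hold. Here $J^*$ is the Jacobian at $x^*$ of the equalities and the active inequalities.

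- **C0.** $f_0(x)+\eta^{-1}\nu(x)\ge f_0(x^*)+\eta|x-x^*|^2$ for all $x\in X$.
- **C1.** $|J^{*T}y|\ge\eta|y|$ for all $y$.
- **C2.** $y^T\nabla^2_{xx}L(x^*,w^*)y\ge\eta|y|^2$ whenever $J^*y=0$.
- **C3.** $u_i^*+f_i(x^*)\ge\eta$ for $i=1,\dots,p$.

Conditions C1–C3 quantify the hypotheses of [8]. Condition C0 implies that $x^*$ is the unique global solution.

## 3. The MBAL function and method

For $u\ge0$ and $k>0$, the MBAL function of [8] is

$$
F(x,w,k)=f_0(x)-\frac1k\sum_{i=1}^pu_i\ln(kf_i(x)+1)-v^Tg(x)+\frac k2|g(x)|^2
$$

if $kf_i(x)+1>0$ for all $i$, and $F=\infty$ otherwise. One iteration of the method maps $w$ to

$$
\hat x\in\operatorname*{argmin}_{x\in\mathbf R^n}F(x,w,k),\qquad \hat u_i=\frac{u_i}{kf_i(\hat x)+1},\qquad \hat v=v-kg(\hat x). \tag{2}
$$

Stationarity of $\hat x$ means that $\nabla_xL(\hat x,\hat w)=0$.

Conditions C1–C3 alone do not control $k_0$. For $0<\varepsilon\le1$, take

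$$
f_0=x,\qquad f_1=4-x^2,\qquad g_1=(x-1)\big((x+1)^2+\varepsilon\big).
$$

The solution $x^*=1$ satisfies C1–C3 uniformly in $\varepsilon$. Yet $F(-1,w^*,k)\ge F(1,w^*,k)$ requires $k\ge3/(4\varepsilon^2)$.

## 4. Conditioning and convergence results

**Theorem 4.1.** *There is an absolute constant $c_0\ge2$ with the following property. Assume A1 and A2, and put $\eta=N^{-c_0}$. With probability at least $1-1/N$, one of the following holds:*

*(a) problem (1) is infeasible and $\nu(x)\ge\eta$ for all $x\in X$;*

*(b) problem (1) has an $\eta$-regular solution $x^*$.*

In case (b), let

$$
D=\{w:\ |w|\le2/\eta,\ u\ge0,\ u_i\ge\eta/2\text{ whenever }f_i(x^*)=0\}.
$$

**Theorem 4.2.** *There are absolute constants $c_1<c_2$ with the following property. Assume A1–A3 and case (b) of Theorem 4.1, and put $C=N^{c_1}$ and $k_0=N^{c_2}$. Then for all $k\ge k_0$ and $w\in D$:*

*(i) $F(\cdot,w,k)$ has a unique global minimizer $\hat x$, and the eigenvalues of its Hessian at $\hat x$ lie in $[\eta/4,Ck]$;*

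*(ii) $\hat w\in D$ and*

$$
\max\{|\hat x-x^*|,\ |\hat w-w^*|\}\le\frac Ck\,|w-w^*|.
$$

The set $D$ contains every $w$ with $1/N\le u_i\le N$ and $|v_j|\le N$. One can therefore start from $u=(1,\dots,1)$ and $v=0$, with a value of $k$ that depends only on $N$. The multipliers then converge Q-linearly, the primal iterates converge R-linearly to the global solution, and the Hessians at the iterates have polynomially bounded condition numbers.

Theorem 4.1 also gives a feasibility gap. With high probability, a point of $X$ with residual below $N^{-c_0}$ certifies that the perturbed constraints have an exact solution. This includes square systems of nonlinear equations, and it requires no information about the Jacobian at that point.

These statements concern the perturbed problem, and the noise does not preserve sparsity. They do not make the global minimization in (2) tractable. The exponents produced by the proof are large, and we have not tried to reduce them.

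**Conventions for the proofs.** The letter $K$ denotes a power of $N$ with an absolute exponent, which may change from one occurrence to the next. Subscripted constants $K_1,K_2,\dots$ stay fixed. None of them depends on $\theta$ or on a small parameter that is still free. Once a parameter has been fixed as a negative power of $N$, later constants absorb it.

An event is *rare* if its probability is at most $N^{-2}$. We discard ten rare events, labelled E1–E10. Ties between optimizers are broken lexicographically, so that our choices are measurable.

## 5. Exact penalization of the constraints

We first describe the plan. A single equation is easy to handle if the other equations can be kept satisfied along a long curve (Lemma 5.1). Such a curve exists where $\nabla g$ has at most one small singular value. To find such points, we maximize a regularized determinant over the near-solutions and freeze one coordinate of the maximizer (Lemma 5.3). This frees a whole column of $A$, at the cost of a union bound over one real parameter. The result is a Hölder estimate for the optimal value. That estimate localizes the solution well enough to be improved to a Lipschitz estimate.

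The device of fixing one variable and then exposing its coefficients is familiar from discrete optimization [1].

### 5.1. The inequalities

Let $f^*$ be the optimal value of (1), with $f^*=N+2$ if (1) is infeasible. Let $\vartheta(t)$ be the minimum of $f_0$ over $\{x\in X: g(x)=0,\ f_i(x)\ge-t\text{ for all }i\}$, with the same convention.

Changing $t$ amounts to moving the constant terms of the inequalities in the direction $(1,\dots,1)$. On each line in this direction, $\vartheta$ is monotone with variation at most $2N+2$. By the maximal inequality in the appendix, the points of the line at which

$$
\vartheta(0)-\vartheta(t)>Mt/2\quad\text{for some }t>0 \tag{E1}
$$

have total length at most $K/M$. Each such line enters $[-\delta,\delta]^p$ through one of $p$ facets. Integration over these facets bounds the probability of E1 by $K/M$.

Fix a power $M\ge N(2N+3)$ of $N$ that makes E1 rare. Define

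$$
\phi(x)=f_0(x)+M\sum_{i=1}^p\max\{0,-f_i(x)\},\qquad
V_t=\min\Big\{N+2,\ \min_{x\in X,\ |g(x)|\le t}\phi(x)\Big\}.
$$

Outside E1 we have $V_0=f^*$. If also (1) is feasible, the minimizers of $\phi$ on $\{g=0\}$ are exactly its solutions.

The function $\phi$ is $K$-Lipschitz and does not depend on the perturbation of $g$. By A2, the set $\{x\in X:\phi(x)\le N+3\}$ has distance at least one from the boundary of $X$. Hence the small displacements made below stay in $X$.

If $q=0$, Proposition 5.6 below already follows, so assume $q\ge1$. In this section we write $g_i(x)=\bar g_i(x)+a_i^Tx+b_i$.

### 5.2. One equation along connected sets

A *continuum* is a compact connected set.

**Lemma 5.1.** *Let $0<\ell\le1$, and let $Y\subset X$ be a fixed compact set that is a union of continua of diameter at least $\ell$. The expected number of connected components of $\{\bar g_i(x)+a_i^Tx:x\in Y\}$ is at most $K/\ell^2$.*

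**Proof:** Suppose first that there are finitely many continua, and put $\ell'=\ell/(2\sqrt n)$. The projection of each continuum onto some coordinate axis $j$ contains an interval $[\xi_0,\xi_1]$ between consecutive points of $\ell'\mathbf Z$. This sorts the continua into at most $K/\ell$ classes. It suffices to bound the expected number of bounded gaps in the image of one class by $K/\ell$.

Fix all entries of $a_i$ except $\alpha=a_{ij}$, and write the function as $H(x)+\alpha x_j$. If $\beta$ lies in a gap, put $\lambda(\xi)=\beta-\alpha\xi$. Then $H(x)-\lambda(x_j)$ has a constant nonzero sign on each continuum of the class. Call the list of these signs the pattern of $\lambda$. For a given $\alpha$, different gaps have different patterns.

If two patterns differ, some continuum separates all functions $\lambda$ with the first pattern from all those with the second. It does so at both $\xi_0$ and $\xi_1$. Thus the values $\lambda(\xi_0)$ belonging to different patterns lie in disjoint subintervals of $[-K,K]$, and the same holds for $\lambda(\xi_1)$.

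Now $\alpha=(\lambda(\xi_0)-\lambda(\xi_1))/\ell'$. So the set of $\alpha$ for which a given pattern occurs has length at most the sum of the lengths of its two subintervals, divided by $\ell'$. Summing over patterns shows that the integral over $\alpha$ of the number of gaps is at most $K/\ell$.

For general $Y$, take continua through a countable dense subset of $Y$. For each $a_i$, the number of components of the image of $Y$ is at most the lower limit of the corresponding numbers for the first $m$ continua. Fatou's lemma completes the proof. □

Given $\ell$ and $i$, let $Y_v$ be the union of the components of diameter at least $\ell$ of

$$
\{x\in X:\ \phi(x)\le v,\ g_j(x)=0\text{ for }j\ne i\}.
$$

In this section $v$ denotes a real level. The set $Y_v$ is compact, because Hausdorff limits of continua are continua. It is independent of $(a_i,b_i)$. Let $W^i_t$ be the infimum of the levels $v$ for which $Y_v$ contains a point with $|g_i|\le t$.

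**Corollary 5.2.** *For $t,\lambda>0$,*

$$
\mathbf E\,(V_0-W^i_t)_+\le\frac{Kt}{\ell^2},\qquad
\Pr\{V_0-W^i_t>\lambda t\text{ for some }t>0\}\le\frac K{\lambda\ell^2}.
$$

**Proof:** Take the counting measure on the endpoints of the components of $\{\bar g_i(x)+a_i^Tx:x\in Y_v\}$, and let $m$ be its integral over $v\in[-N,N+2]$. This measure is independent of $b_i$, and $\mathbf E\,m(\mathbf R)\le K/\ell^2$.

If $W_t^i<v<V_0$, the point $-b_i$ lies outside the image of $Y_v$ but within distance $t$ of it. Hence

$$
(V_0-W^i_t)_+\le m([-b_i-t,-b_i+t]).
$$

Integration over $b_i$ gives the first bound, and the maximal inequality gives the second. □

### 5.3. Near-solutions with few small singular values

**Lemma 5.3.** *Fix $v\le N+2$, an integer $\kappa\ge1$, and $0<\rho\le\tau\le1/2$. Put $t=\tau\rho$ and $\omega=K\ln(1/\tau)$ for a suitable $K$, and suppose that $\omega\rho\le1$. Except with probability $\omega(K\tau)^\kappa/\rho$, the following holds.*

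*If some $x\in X$ has $\phi(x)\le v$ and $|g(x)|\le t$, then some $z\in X$ satisfies*

$$
\phi(z)\le v+\omega\rho,\qquad |g(z)|\le\omega t,
$$

*and fewer than $\kappa$ singular values of $\nabla g(z)$ are at most $\tau$.*

**Proof:** Condition on $\phi$, and suppose that the implication fails. Write $J=\nabla g$. Let $J_j$ be its $j$th column and $J_{-j}$ the matrix of its other columns. Put

$$
\mathcal D=\det(\tau^2I+JJ^T),\qquad \mathcal D_j=\det(\tau^2I+J_{-j}J_{-j}^T),
$$

$$
X_m=\{x\in X:\ \phi(x)\le v+m\rho,\ |g(x)|\le(m+1)t\}.
$$

Since $X_0\ne\emptyset$ and $\tau^{2q}\le\mathcal D\le K^q$, some $m\le\omega-2$ satisfies

$$
\max_{X_{m+1}}\mathcal D\le2\max_{X_m}\mathcal D .
$$

At every point of $X_{m+1}$, at least $\kappa$ singular values of $J$ are at most $\tau$.

Let $x$ maximize $\mathcal D$ on $X_m$. Choose a unit vector $e$ with $|J(x)e|\le\tau$ and an index $j$ with $e_j^2\ge1/n$. The determinant formula for a rank-one update and the Cauchy–Schwarz inequality give, at $x$,

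$$
\frac{\mathcal D_j}{\mathcal D}=\tau^2\big[(\tau^2I+J^TJ)^{-1}\big]_{jj}\ge\frac{\tau^2e_j^2}{\tau^2+|Je|^2}\ge\frac1{2n}.
$$

Move from $x$ along $e$, by at most $\sqrt n\rho/K_1$, to a point $x'$ whose $j$th coordinate $y$ lies in $(\rho/K_1)\mathbf Z$. For large enough $K_1$, this changes $\phi$ by at most $\rho$ and $g$ by at most $t$. It also changes $\ln\mathcal D_j$ by at most $\ln2$, because $\ln(\tau^2+s^2)$ is $1/\tau$-Lipschitz in $s$.

Let $z$ maximize $\mathcal D_j$ on $X_{m+1}\cap\{x_j=y\}$. Then

$$
\mathcal D_j(z)\ge\mathcal D_j(x')\ge\frac{\mathcal D(x)}{4n}\ge\frac{\mathcal D(z)}{8n}.
$$

Thus $J_j^T(\tau^2I+J_{-j}J_{-j}^T)^{-1}J_j\le8n$ at $z$. Let $\Pi$ be the orthogonal projector onto the span of eigenvectors for the $\kappa$ smallest eigenvalues of $J_{-j}(z)J_{-j}(z)^T$. These eigenvalues are at most $\tau^2$. Writing $a=(a_{ij})_{i=1}^q$, we obtain

$$
|\Pi(\partial_j\bar g(z)+a)|\le4\sqrt n\,\tau. \tag{3}
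$$

Now fix $(m,j,y)$; there are at most $K\omega/\rho$ choices. The point $z$ and the projector $\Pi$ depend on the pairs $(a_{ij},b_i)$ only through $\beta_i=b_i+ya_{ij}$. By Lemma A.1(b), $\Pi$ determines a set $S$ of $\kappa$ indices such that (3) confines $(a_{ij})_{i\in S}$ to a ball of radius $K\tau$ when the other entries are fixed.

For each of the at most $N^\kappa$ sets $S$, replace $b_i$ by $\beta_i$ for $i\in S$. This change of variables preserves Lebesgue measure, and each $\beta_i$ ranges over an interval of length at most $K$. The probability that $S$ is selected and (3) holds is therefore at most $(K\tau)^\kappa$. Summation proves the lemma. □

**Lemma 5.4.** *For all $t>0$, $\ \mathbf E(V_0-V_t)\le Kt^{1/6}$.*

**Proof:** We may assume $t\le1/K$. Take $\kappa=2$, $\tau=t^{2/5}$ and $\rho=t^{3/5}$ in Lemma 5.3. For each $v<N+2$, the exceptional probability is at most $K\omega t^{1/5}$.

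Suppose that $V_t\le v$, and let $z$ be the point supplied by the lemma. Then $\sigma_{q-1}(\nabla g(z))>\tau$. By Lemma A.1(a), there is a set $S$ consisting of all rows but one, say row $i$, such that $\sigma_{q-1}(\nabla g_S(z))\ge\tau/N$.

We claim that there is a point $z'$ with

$$
|z'-z|\le K\omega\rho,\qquad g_S(z')=0,\qquad |g_i(z')|\le t':=K\omega^2t .
$$

If $\sigma_q(\nabla g(z))>\tau$, apply the error bound in the appendix to $g$. Otherwise apply it to $g_S$. In the second case, Lemma A.1(a) shows that $\nabla g_i(z)$ is within $K\tau$ of a combination of the rows of $\nabla g_S(z)$ with coefficients at most $N$. Taylor's formula then gives

$$
|g_i(z')|\le K\big(|g(z)|+\tau|z'-z|+|z'-z|^2\big)\le K\omega^2t .
$$

Since $q-1<n$, the kernel of $\nabla g_S(z)$ contains a unit vector $e$. Put $\ell=\tau/K$. On the ball of radius $2\ell$ about $z$, the matrix $\nabla g_S$ has full row rank, and the projection of $e$ onto its kernel is within $1/2$ of $e$. The integral curve of this projected vector field through $z'$ stays in $\{g_S=0\}$ and reaches the boundary of the ball.

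For $t\le1/K$ we have $|z'-z|\le\ell$, and $\phi\le v+\tau$ on the ball. Hence $W^i_{t'}\le v+\tau$. By Corollary 5.2,

$$
\begin{aligned}
\mathbf E(V_0-V_t)&=\int\Pr\{V_t\le v<V_0\}\,dv\\
&\le K\omega t^{1/5}+\sum_{i=1}^q\big(\tau+\mathbf E(V_0-W^i_{t'})_+\big)
\le K\omega^2t^{1/5}\le Kt^{1/6}.\qquad\square
\end{aligned}
$$

The sum $\sum_{m\ge0}2^{m/7}(V_0-V_{2^{-m}})$ therefore has expectation at most $K$. By Markov's inequality, outside E1 and a rare event E2,

$$
\phi(x)+K_2|g(x)|^{1/7}\ge f^*\qquad(x\in X). \tag{4}
$$

If (1) is infeasible, then $f^*\ge f_0(x)+2$ on $X$, and (4) gives $\nu\ge1/K$ on $X$. This is case (a) of Theorem 4.1.

Suppose now that (1) is feasible. Every minimizer over $X$ of $Q=\phi+2K_2|g|^{1/7}$ is then a solution of (1). Put $\mu=N^{-6}$. By Lemma A.2, outside a rare event E3 there is a unique solution $x^*$, and

$$
Q(x)\ge f^*+\mu|x-x^*|^2\qquad(x\in X). \tag{5}
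$$

For the rest of this section we consider only feasible problems satisfying (5). We bound probabilities of intersections with this event and do not condition on it.

### 5.4. The Jacobian at the solution

Apply Lemma 5.3 with $\kappa=30$, $\tau=t^{1/15}$ and $\rho=t^{14/15}$, at every level $v\in\rho\mathbf Z\cap[-N,N+1]$. The total exceptional probability is at most $K\omega t^{2/15}$.

Take a level in $[f^*,f^*+\rho]$. By (5), the resulting point $z$ satisfies $|z-x^*|\le K\omega t^{1/14}$. Fix $t$ as a negative power of $N$ so small that the exceptional event E4 is rare and $|\nabla g(z)-\nabla g(x^*)|\le\tau/2$. Then

$$
\sigma_{q-\kappa}(\nabla g(x^*))\ge1/K \tag{6}
$$

holds with $\kappa=\min\{q,29\}$.

We next describe a construction that will be used twice.

**Local coordinates.** Suppose that (6) is known for some $\kappa\le q$. Partition the cube of perturbations into subcubes of side $\Delta$. In each subcube, let $\bar x$ minimize the function $Q$ associated with its center.

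Within a subcube, $Q$ changes by at most $K\Delta^{1/7}$. Hence every $\theta$ in it that satisfies (5) has $|x^*-\bar x|\le K\Delta^{1/14}$. We ignore subcubes that contain no $\theta$ satisfying both (5) and (6).

For $\Delta\le1/K$, two applications of Lemma A.1(a) give sets $S$ of rows and $T$ of columns, each of size $q-\kappa$. They depend only on the subcube, and the corresponding submatrix of $\nabla g(\bar x)$ has inverse of norm at most $K$ throughout the subcube. Let $y$ denote the $d=n-q+\kappa$ coordinates outside $T$.

Apply the inverse function theorem to $x\mapsto(y,g_S(x))$. There is a radius $r=1/K$, independent of $\Delta$, for which the following holds when $\Delta$ is small enough. The zeros of $g_S$ within distance $r$ of $\bar x$ lie on a graph

$$
x=\chi(y),\qquad y\in Y=\{|y-\bar y|\le r\},
$$

on which $g_S=0$. The first and second derivatives of $\chi$ are bounded by $K$. Fix $\Delta=1/K$ so that this holds and $|x^*-\bar x|\le r/4$. Write $x^*=\chi(y^*)$.

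Condition on the subcube. The coefficients remain independent and uniform, and $\chi$ depends only on the rows in $S$. For $i\notin S$, put $\tilde g_i=g_i\circ\chi$. These $\kappa$ functions have two properties.

- **L1.** Fix all coefficients except $b_i$ and $a_{ij}$ with $i\notin S$, $j\notin T$. For fixed $y$, the pairs $(\nabla\tilde g_i(y),\tilde g_i(y))$ are independent over $i$. Each gradient is uniform on a cube of side $\Delta$. Given the gradient, the value is uniform on an interval of length $\Delta$.
- **L2.** If $m$ singular values of $\nabla g(x^*)$ are at most $\varepsilon\le1/K$, then $m$ singular values of $\nabla\tilde g(y^*)$ are at most $K\varepsilon$.

Property L1 holds because these coefficients add an affine function of $y$ to $\tilde g_i$. For L2, consider an $m$-dimensional space of vectors $\lambda=(\lambda_S,\lambda')$ with $|\lambda^T\nabla g(x^*)|\le\varepsilon|\lambda|$. Since the rows in $S$ are well conditioned, $|\lambda|\le K|\lambda'|$ on this space. It remains to note that $\lambda'^T\nabla\tilde g=\lambda^T\nabla g\,\nabla\chi$.

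**Lemma 5.5.** *Outside one more rare event E5, (6) holds with $\kappa=1$.*

**Proof:** Assume $q\ge2$, and use local coordinates with $\kappa=\min\{q,29\}$. Take an $\varepsilon$-net of $Y$ with at most $(3/\varepsilon)^d$ points.

Suppose that two singular values of $\nabla g(x^*)$ are at most $\varepsilon$. At some net point $y$ we then have $|\tilde g(y)|\le K\varepsilon$. By L2 and Lemma A.1(a), two rows of $\nabla\tilde g(y)$ also lie within $K\varepsilon$ of the span of the other $\kappa-2$ rows.

By L1 and Lemma A.1(b), the probability of this is at most

$$
(3/\varepsilon)^d\,\kappa^2\,(K\varepsilon)^{2(d-\kappa+2)+\kappa}\le(K\varepsilon)^{d-\kappa+4}.
$$

The last step uses $\kappa\le d\le8(d-\kappa+4)$. Choose $\varepsilon=1/K$. □

### 5.5. From a Hölder estimate to an exact penalty

**Proposition 5.6.** *Outside E1–E5 and two more rare events, every feasible problem satisfies $\phi(x)+K|g(x)|\ge f^*$ for all $x\in X$.*

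**Proof:** Use local coordinates with $\kappa=1$, and let $i$ be the row outside $S$. Let E6 be the event that $\sigma_q(\nabla g(x^*))<\varepsilon$ and that $\phi\circ\chi$ has a local minimizer within distance $\varepsilon$ of $y^*$. Here $\varepsilon\le r/4$. We first bound the probability of E6.

Write $\phi(\chi(y))=H(y)+c'^Ty$, where $c'$ consists of the entries of $c$ outside $T$. The function $H$ is a maximum of functions with Hessians bounded by $K$. Hence $H+K_3|y|^2$ is convex on $Y$ for some $K_3$, and

$$
\pi(z)=\operatorname*{argmin}_{y\in Y}\{H(y)+2K_3|y-z|^2\}
$$

is 2-Lipschitz. It depends neither on $c'$ nor on row $i$.

If $y$ is an interior local minimizer of $\phi\circ\chi$, then $y=\pi(z_0)$ for $z_0=y-c'/(4K_3)$. By L2, the event E6 therefore implies that

$$
|4K_3(\pi(z)-z)-c'|\le K\varepsilon,\qquad|\nabla\tilde g_i(\pi(z))|\le K\varepsilon
$$

for all $z$ in some ball of radius $\varepsilon$ contained in $\{|z|\le K\}$. For a fixed $z$, these two inequalities hold with probability at most $(K\varepsilon)^{2d}$. Integration over $z$ gives

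$$
\Pr(\mathrm{E6})\le(K/\varepsilon)^d(K\varepsilon)^{2d}\le(K\varepsilon)^d .
$$

Fix $\varepsilon=1/K$ so that E6 is rare.

Next apply Corollary 5.2 with $\ell=\varepsilon/2$. Outside a rare event E7,

$$
f^*\le W^j_t+Kt\qquad\text{for all }j\text{ and all }t>0. \tag{7}
$$

Now take $x\in X$ with $\phi(x)<f^*$, and put $t=|g(x)|>0$. Since $f^*-\phi(x)\le2N$, we may assume that $t\le1/K$. By (5), $|x-x^*|\le Kt^{1/14}$.

If $\sigma_q(\nabla g(x^*))\ge\varepsilon$, the error bound gives a zero of $g$ within distance $Kt$ of $x$. The assertion follows from the Lipschitz continuity of $\phi$.

Otherwise, the error bound gives a zero $x'=\chi(y')$ of $g_S$ within distance $Kt$ of $x$, with $|y'-y^*|\le\varepsilon/2$. Consider the component containing $y'$ of

$$
\{y:\ |y-y^*|\le\varepsilon,\ \phi(\chi(y))\le\phi(x')+t\}.
$$

It reaches the sphere $|y-y^*|=\varepsilon$. If it did not, a minimizer of $\phi\circ\chi$ over it would be a local minimizer of $\phi\circ\chi$, and E6 would occur.

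The image of this component under $\chi$ is thus a continuum of diameter at least $\varepsilon/2$ in $\{g_S=0\}$. It contains $x'$, and $|g_i(x')|\le Kt$. Hence $W^i_{Kt}\le\phi(x)+Kt$, and (7) completes the proof. □

## 6. Proof of Theorem 4.1

By Proposition 5.6, there is a power $U\ge2$ of $N$ such that, outside E1–E7, every feasible problem satisfies

$$
f_0+\tfrac U2\nu\ge f^*\quad\text{on }X. \tag{8}
$$

Put $\mathcal W=[0,U]^p\times[-U,U]^q$ and $P=f_0+U\nu=\max_{w\in\mathcal W}L(\cdot,w)$. By (8), the minimizers of $P$ over $X$ solve (1). By Lemma A.2, outside a rare event E8,

$$
P(x)\ge f^*+\mu|x-x^*|^2\qquad(x\in X). \tag{9}
$$

Let $\mathcal G$ be the event that (1) has a solution $x^*$ for which (8) and (9) hold. On $\mathcal G$, stationarity of $x^*$ in (8) gives a Karush–Kuhn–Tucker multiplier $w^*\in\frac12\mathcal W$. We study the sets of approximate multipliers

$$
\Lambda_\varepsilon=\{w\in\mathcal W:\ |\nabla_xL(x^*,w)|\le\varepsilon,\ w^Th(x^*)\le\varepsilon\}.
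$$

**Lemma 6.1.** *Let $\varepsilon,\gamma\in(0,1)$. The probability that $\mathcal G$ occurs and $\Lambda_\varepsilon$ has $l_\infty$-diameter at least $\gamma$ is at most $K\varepsilon^{1/6}/\gamma^2$.*

**Proof:** We may assume $\varepsilon\le1/K$, and we may fix the index $i$ at which two elements of $\Lambda_\varepsilon$ differ by at least $\gamma$. Put $\ell=\varepsilon^{1/2}$, $\tau=\varepsilon^{1/3}$ and $\rho=\sqrt{\tau\ell}$. The convex function

$$
\psi(d)=\max_{w\in\mathcal W}\{\nabla_xL(x^*,w)^Td-w^Th(x^*)\}
$$

satisfies $\psi(0)=0$ and $|P(x^*+d)-f^*-\psi(d)|\le K|d|^2$ whenever $x^*+d\in X$.

*Case 1: $\psi(d)\le\tau\ell$ for some $d$ with $\|d\|_\infty=\ell$.*

Choose $j$ with $|d_j|=\ell$. We treat $d_j=\ell$; the other sign is symmetric. Choose $\lambda\in[0,1/2]$ such that $y=x_j^*+\lambda\ell$ lies in $(\ell/2)\mathbf Z$. Let $z$ minimize $P$ on $X\cap\{x_j=y\}$.

Comparison with $x^*+\lambda d$ gives $P(z)\le f^*+K\rho^2$. Hence $|z-x^*|\le K\rho$ by (9). For a suitable $K_4$, Taylor's formula shows that $\Lambda_\varepsilon$ is contained in

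$$
\Lambda'=\{w\in\mathcal W:\ |\partial_lL(z,w)|\le K_4\rho\text{ for }l\ne j,\ \ L(z,w)\ge P(z)-K_4\rho^2\},
$$

and that $|\partial_jL(z,w)|\le K_4\rho\le K_4\tau$ on $\Lambda_\varepsilon$.

Every $w\in\Lambda'$ satisfies

$$
L(x^*+d,w)\le P(x^*+d)\le f^*+K\rho^2\le L(z,w)+K\rho^2 .
$$

Expand the left side about $z$. The vector $x^*+d-z$ has norm at most $K\rho$, and its $j$th entry is at least $\ell/2$. Therefore $\partial_jL(z,w)\le K\rho^2/\ell=K\tau$ on $\Lambda'$.

Fix $j$, $y$, the number $\beta=b_i+ya_{ij}$, and all coefficients other than $c_j$, $a_{ij}$ and $b_i$. This fixes $z$ and $\Lambda'$. Thus

$$
\max_{w\in\Lambda'}\partial_jL(z,w)=c_j+m(a_{ij}),
$$

where $m$ is a fixed convex $U$-Lipschitz function. We have shown that $|c_j+m(a_{ij})|\le K_5\tau$. We have also shown that the maximum is attained, up to $K_5\tau$, at two points whose $i$th entries differ by at least $\gamma$.

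With $\Delta=4K_5\tau/\gamma$, the second fact gives

$$
m(a_{ij}+\Delta)+m(a_{ij}-\Delta)-2m(a_{ij})\ge2K_5\tau .
$$

This second difference is nonnegative everywhere, and its integral over $\mathbf R$ is at most $2U\Delta^2$. So $a_{ij}$ lies in a set of length at most $K\tau/\gamma^2$. Given $a_{ij}$, the coefficient $c_j$ lies in an interval of length $2K_5\tau$.

Integrate over $\beta$ and sum over the at most $K/\ell$ choices of $j$, $y$ and the sign. The probability of Case 1 is at most $K\tau^2/(\ell\gamma^2)=K\varepsilon^{1/6}/\gamma^2$.

*Case 2: $\psi(d)>\tau\ell$ whenever $\|d\|_\infty=\ell$.*

By convexity, the same inequality holds whenever $\|d\|_\infty\ge\ell$. Consider two perturbations in this case that differ only in $b_i$. Mark the second with primes, and let $\Delta=b_i'-b_i>0$.

Their penalty functions differ by at most $U\Delta$. By (9), the difference $d$ of their solutions satisfies $|d|^2\le K\Delta$ and $\psi(d)\le K\Delta$. Thus $\|d\|_\infty<\ell$ if $\Delta\le\Delta_1:=\tau\ell/K$.

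For such $\Delta$, take $w\in\Lambda_\varepsilon$ and $w'\in\Lambda'_\varepsilon$. The inequality $P\ge L$ and Taylor's formula give

$$
f^{*\prime}\ge f^*-w_i\Delta-K\ell^2,\qquad f^*\ge f^{*\prime}+w_i'\Delta-K\ell^2 .
$$

If also $\Delta\ge\Delta_0:=K\ell^2/\gamma$, then $w_i'\le w_i+\gamma/2$. Since $w_i$ varies by at least $\gamma$ on $\Lambda_\varepsilon$, it follows that

$$
\max_{\Lambda'_\varepsilon}w_i'\le\max_{\Lambda_\varepsilon}w_i-\gamma/2 .
$$

An interval of length $\Delta_1$ therefore contains at most $4U/\gamma+1$ values of $b_i$ that belong to Case 2 and are at least $\Delta_0$ apart. The probability of Case 2 is at most $K\Delta_0/(\gamma\Delta_1)\le K\varepsilon^{1/6}/\gamma^2$. □

**Lemma 6.2.** *Let $\varepsilon,\gamma\in(0,1)$, $1\le i\le p$, and $t=\varepsilon^2/K$ for a suitable $K$. The probability that $\mathcal G$ occurs, $f_i(x^*)\le t$, and $u_i\le2\gamma$ for all $w\in\Lambda_\varepsilon$ is at most $K\gamma$.*

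**Proof:** Fix $A$ and $b$, and let $Z$ be the set of $c$ for which the event occurs. For $c,c'\in Z$ with solutions $x,x'$, adding the two inequalities (9) gives

$$
2\mu|x-x'|^2\le(c-c')^T(x'-x). \tag{10}
$$

In particular, $x^*(c)$ is $1/(2\mu)$-Lipschitz on $Z$.

For $0\le\lambda\le\lambda_0:=\mu/N^2$, define $T_\lambda(c)=c+\lambda\nabla f_i(x^*(c))$. This Lipschitz map multiplies distances by at least $1-1/(2N)$, so $\operatorname{vol}T_\lambda(Z)\ge\frac12\operatorname{vol}Z$. All these images lie in one cube of volume at most $2(2\delta)^n$.

Suppose that $T_\lambda(c)=T_{\lambda'}(c')$ with $\lambda'\ge\lambda$. Then $c-c'=\lambda'\nabla f_i(x')-\lambda\nabla f_i(x)$. Since $f_i(x)$ and $f_i(x')$ lie in $[0,t]$, the right side of (10) is at most $2\lambda_0t+\lambda_0N|x-x'|^2$. Hence $|x-x'|^2\le t$.

Let $w'\in\frac12\mathcal W$ be a multiplier for $c'$, and obtain $w$ by adding $\lambda'-\lambda$ to its $i$th entry. Indicating the cost vector by a subscript, we have

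$$
\nabla_xL_c(x,w)=\nabla_xL_{c'}(x,w')+\lambda'\big(\nabla f_i(x')-\nabla f_i(x)\big).
$$

This vector has norm at most $K\sqrt t$, and also $w^Th(x)\le K\sqrt t$. So $w$ belongs to the set $\Lambda_\varepsilon$ of $c$, and $\lambda'-\lambda\le2\gamma$.

The sets $T_\lambda(Z)$ for $\lambda=0,3\gamma,6\gamma,\dots$ in $[0,\lambda_0]$ are therefore disjoint. Comparison of volumes bounds the probability by $12\gamma/\lambda_0$. □

**Proof of Theorem 4.1:** The infeasible case follows from (4). For the feasible case, first fix $\gamma=1/K$ so that the union over $i$ of the events in Lemma 6.2 is rare, whatever $\varepsilon$ is. Then fix $\varepsilon=1/K$ so that the event in Lemma 6.1 is rare. These two events are E9 and E10. The ten discarded events have total probability at most $10N^{-2}\le1/N$.

Outside them, C0 follows from (9).

If $f_i(x^*)\le t$, some element of $\Lambda_\varepsilon$ has $u_i>2\gamma$. Since the diameter of $\Lambda_\varepsilon$ is less than $\gamma$, we get $u_i^*>\gamma$. This proves C3.

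Let $y$ be supported on the equalities and the active inequalities, with $\|y\|_\infty=1$. Then $w^*+\gamma y$ lies in $\mathcal W$ and is orthogonal to $h(x^*)$. It cannot lie in $\Lambda_\varepsilon$, so $\gamma|J^{*T}y|>\varepsilon$. This proves C1.

Finally, let $J^*y=0$. By C1, there is a feasible $C^2$ curve through $x^*$ with tangent $y$ along which the active constraints vanish. On this curve $L(\cdot,w^*)=P$. Expanding (9) gives $y^T\nabla^2_{xx}L(x^*,w^*)y\ge2\mu|y|^2$, which is C2. □

## 7. Proof of Theorem 4.2

The argument follows the usual analysis of multiplier methods [2, 8, 12], with attention to the constants. We take $k\ge K$ for a large enough $K$. Put $e=|w-w^*|\le3/\eta$ and $H^*=\nabla^2_{xx}L(x^*,w^*)$. Let $h_I$ be the vector of the equalities and the active inequalities.

*Localization.* We have $F(x^*,w,k)\le f^*$. Any $x$ with $F(x,w,k)\le f^*$ lies in $X$. The inequalities $\ln(1+kN)\le\sqrt{kN}$ and $v^Tg\le k|g|^2/4+|v|^2/k$ give

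$$
f_0(x)+\frac k4|g(x)|^2\le f^*+Kk^{-1/2}.
$$

Hence $\nu(x)\le Kk^{-1/2}$, and C0 yields $|x-x^*|\le Kk^{-1/4}$. At such points the inactive inequalities are at least $\eta/2$. The barrier terms of the active inequalities have positive weights. The level set is therefore compact, and a global minimizer $\hat x$ exists.

*The estimate.* For inactive $i$, (2) gives $\hat u_i\le Ke/k$. Let $d=\hat x-x^*$, let $y$ be the part of $\hat w-w^*$ corresponding to $h_I$, and put $\zeta=|d|+|y|$.

From $\nabla_xL(\hat x,\hat w)=0$ and C1 we obtain $|y|\le K(|d|+e/k)$. Thus $\zeta\le Kk^{-1/4}$, and $\hat u_i\ge\eta/2$ for active $i$. The identities

$$
f_i(\hat x)=\frac{u_i-\hat u_i}{k\hat u_i},\qquad g(\hat x)=\frac{v-\hat v}{k}
$$

now give $|h_I(\hat x)|\le K(e+\zeta)/k$. By A3 and Taylor's formula,

$$
|H^*d-J^{*T}y|+|J^*d|\le K\big(e/k+\zeta/k+\zeta^2\big).
$$

The left side is at least $\zeta/K$. Indeed, C1 controls the component of $d$ orthogonal to $\ker J^*$. Then C2 controls the component in $\ker J^*$, and finally C1 controls $y$. Absorbing the last two terms gives $\zeta\le Ke/k$. This proves the estimate in (ii). For large enough $k_0$ it also gives $|\hat w-w^*|\le\eta/2$, so $\hat w\in D$.

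*Uniqueness and conditioning.* Every global minimizer is within $K/k$ of $x^*$ and satisfies

$$
|kf_i+1-u_i/u_i^*|\le K/k\quad(i\text{ active}),\qquad |kg-(v-v^*)|\le K/k .
$$

On the segment between two minimizers, $kh_I$ differs from its linear interpolant by at most $K/k$. The same estimates therefore hold on the whole segment. Consequently the update (2), evaluated at any point $x$ of the segment, gives a vector $\hat w(x)$ within $K/k$ of $w^*$. Hence

$$
\begin{aligned}
\nabla^2_{xx}F&=\nabla^2_{xx}L(x,\hat w(x))+k\sum_{i=1}^p\frac{u_i\nabla f_i\nabla f_i^T}{(kf_i+1)^2}+k\nabla g^T\nabla g\\
&\succeq H^*-\frac KkI+\frac kK\nabla h_I(x)^T\nabla h_I(x).
\end{aligned}
$$

The decomposition along $\ker J^*$, with C1 and C2, gives $H^*+KJ^{*T}J^*\succeq(\eta/2)I$. Since $|\nabla h_I(x)-J^*|\le K/k$, we conclude that

$$
\frac\eta4I\preceq\nabla^2_{xx}F\preceq KkI
$$

on the segment. The two minimizers therefore coincide, and (i) follows. □

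## 8. Dual problems

The dual function based on the MBAL function is $d_k(w)=\inf_xF(x,w,k)$, defined for $u\ge0$. It is concave. In [8], strong duality is derived from the second-order conditions for an unspecified large $k$. For perturbed problems we can remove that hypothesis and bound $k$.

**Theorem 8.1.** *Assume A1–A3. With probability at least $1-1/N$, either (1) is infeasible, or for every $k\ge N^{c_2}$*

$$
F(x,w^*,k)\ge F(x^*,w^*,k)=f_0(x^*)\ge F(x^*,w,k)\qquad(x\in\mathbf R^n,\ u\ge0,\ v\in\mathbf R^q).
$$

*In the second case, $w^*$ is the unique maximizer of $d_k$, and $d_k(w^*)=f_0(x^*)$.*

**Proof:** Suppose that case (b) of Theorem 4.1 holds. Theorem 4.2 with $w=w^*$ gives the first inequality. The equality and the second inequality follow from feasibility and complementarity. Hence $d_k(w)\le f_0(x^*)=d_k(w^*)$.

If $d_k(w)=f_0(x^*)$, then $F(x^*,w,k)=f_0(x^*)$, and $x^*$ minimizes $F(\cdot,w,k)$. The first fact gives $u_i=0$ for inactive $i$. The second then gives $\nabla_xL(x^*,w)=0$. By C1, $w=w^*$. □

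## Appendix

We have used two standard facts.

*Maximal inequality* [15, Theorem 7.4]. Let $m$ be a finite Borel measure on $\mathbf R$. The set of $b$ such that $m([b-t,b+t])>\lambda t$ for some $t>0$ has length at most $6m(\mathbf R)/\lambda$.

*Error bound.* Let $G$ be a $C^2$ map into $\mathbf R^r$. If $\sigma_r(\nabla G)\ge\tau$ on the closed ball of radius $|G(x)|/\tau$ about $x$, then $G$ has a zero in that ball. This follows by integrating $\dot x=-\nabla G(x)^+G(x)$.

The first lemma below is the maximal-volume principle [9].

**Lemma A.1.** *(a) Let $B$ be an $m\times n'$ matrix with $m\le N$, and let $0\le r\le\min\{m,n'\}$. There are a set $S$ of $r$ rows and a matrix $\Gamma$ with $|\Gamma|\le N$ such that*

$$
\sigma_r(B_S)\ge\sigma_r(B)/N,\qquad |B-\Gamma B_S|\le2N\sigma_{r+1}(B),
$$

*where singular values beyond the last are zero.*

*(b) Let $\Pi$ be an orthogonal projector of rank $r$ on $\mathbf R^m$, $m\le N$. There is a set $S$ of $r$ coordinates such that, when $a_0$ and the other coordinates of $a$ are fixed, the condition $|\Pi(a+a_0)|\le\varepsilon$ confines $a_S$ to a ball of radius $N\varepsilon$.*

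**Proof:** The case $r=0$ is trivial. Otherwise, let $O$ be the matrix of the first $r$ left singular vectors of $B$. Choose $S$ to maximize $|\det O_S|$, and put $\Gamma=OO_S^{-1}$. By Cramer's rule, the entries of $\Gamma$ have absolute value at most one. Hence $|O_S^{-1}|=|\Gamma|\le N$, which gives the first inequality.

If $E$ is the remainder of the singular value decomposition truncated after $r$ terms, then $B-\Gamma B_S=E-\Gamma E_S$. This gives the second inequality. For (b), apply (a) to a matrix whose columns form an orthonormal basis of the range of $\Pi$. □

The second lemma is a form of the contact-set argument of Aleksandrov and Jensen; compare [5, Lemma A.3].

**Lemma A.2.** *Let $H$ be continuous on $X$, let $\mu>0$, and let $c$ be uniform on $[-\delta,\delta]^n$. With probability at least $1-2n\mu R/\delta$, there is $z\in X$ such that*

$$
H(x)+c^Tx\ge H(z)+c^Tz+\mu|x-z|^2\qquad(x\in X).
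$$

**Proof:** For $y\in\mathbf R^n$, let $z(y)$ minimize $H(x)-\mu|x|^2+y^Tx$ over $X$. The required inequality holds for $c(y)=y-2\mu z(y)$ and $z=z(y)$.

Optimality gives $(y-y')^T(z(y)-z(y'))\le0$, and hence $|c(y)-c(y')|\ge|y-y'|$. Also $|c(y)-y|\le2\mu R$. The closed set of successful vectors in $[-\delta,\delta]^n$ thus contains an image of the cube of half-side $\delta-2\mu R$ under a map that does not decrease distances. Its volume is at least that of this smaller cube. □

## References

1. R. Beier and B. Vöcking, "Typical properties of winners and losers in discrete optimization," SIAM J. Computing, vol. 35, pp. 855–881, 2006.
2. D.P. Bertsekas, Constrained Optimization and Lagrange Multiplier Methods, Academic Press, 1982.
3. J. Bolte, A. Hochart, and E. Pauwels, "Qualification conditions in semialgebraic programming," SIAM J. Optimization, vol. 28, pp. 1867–1891, 2018.
4. D. Cifuentes and A. Moitra, "Polynomial time guarantees for the Burer-Monteiro method," arXiv:1912.01745.
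5. M.G. Crandall, H. Ishii, and P.-L. Lions, "User's guide to viscosity solutions of second order partial differential equations," Bull. Amer. Math. Soc., vol. 27, pp. 1–67, 1992.
6. D. Drusvyatskiy, A.D. Ioffe, and A.S. Lewis, "Generic minimizing behavior in semialgebraic optimization," SIAM J. Optimization, vol. 26, pp. 513–534, 2016.
7. J. Dunagan, D.A. Spielman, and S.-H. Teng, "Smoothed analysis of condition numbers and complexity implications for linear programming," Mathematical Programming, vol. 126, pp. 315–350, 2011.
8. D. Goldfarb, R. Polyak, K. Scheinberg, and I. Yuzefovich, "A modified barrier-augmented Lagrangian method for constrained minimization," Computational Optimization and Applications, vol. 14, pp. 55–74, 1999.
9. S.A. Goreinov, E.E. Tyrtyshnikov, and N.L. Zamarashkin, "A theory of pseudoskeleton approximations," Linear Algebra and its Applications, vol. 261, pp. 1–21, 1997.
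10. X. Gu, S. Ahmed, and S.S. Dey, "Exact augmented Lagrangian duality for mixed integer quadratic programming," SIAM J. Optimization, vol. 30, pp. 781–797, 2020.
11. M.R. Hestenes, "Multiplier and gradient methods," J. Optimization Theory and Applications, vol. 4, pp. 303–320, 1969.
12. R. Polyak, "Modified barrier functions (theory and methods)," Mathematical Programming, vol. 54, pp. 177–222, 1992.
13. M.J.D. Powell, "A method for nonlinear constraints in minimization problems," in Optimization, R. Fletcher (Ed.), Academic Press, 1969, pp. 283–298.
14. R.T. Rockafellar, "Augmented Lagrange multiplier functions and duality in nonconvex programming," SIAM J. Control, vol. 12, pp. 268–285, 1974.
15. W. Rudin, Real and Complex Analysis, 3rd ed., McGraw-Hill, 1987.
16. D.A. Spielman and S.-H. Teng, "Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time," J. ACM, vol. 51, pp. 385–463, 2004.
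17. J.E. Spingarn and R.T. Rockafellar, "The generic nature of optimality conditions in nonlinear programming," Mathematics of Operations Research, vol. 4, pp. 425–430, 1979.
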